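# The Optimal Rate of Asynchronous Distributed Nonconvex Optimization on Every Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous methods aim to keep slow workers from holding up training. When each worker owns a different part of the data, slow workers cannot simply be ignored, and it has been unclear what the best method can achieve. We answer this question for nonconvex finite sums with multiple convex regularizers. To each schedule of delays, batch sizes and outages we attach a shortest-path length $\ell(t)$. Under mean-square smoothness, the best possible squared stationarity residual at time $t$ is $\Theta(L\Delta/\ell(t))$, with absolute constants. The lower bound covers randomized methods that know the schedule in advance and take local steps. A single method, AsyClock, attains it on every schedule without such knowledge, using three gradients per sample. Its gradient estimator is a causal wavelet filter, which combines information of all ages without a logarithmic loss. For individually smooth losses, a second length determines the rate within a factor $O(\log^2 n)$.

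## 1 Introduction

In distributed learning, a master keeps the model and $M$ workers keep disjoint shards of $n$ samples. The paper [AsyDS] studies this architecture for the problem

$$\min_{x,\{y_j\}}\ f(x)+\sum_{j=1}^k h_j(y_j)\quad\text{s.t.}\quad Ax+\sum_{j=1}^kB_jy_j=c,\tag{1}$$

where $f=\frac1n\sum_{i=1}^n f_i$ is smooth and nonconvex and each $h_j$ is convex. For delays at most $\tau$, it proposes an asynchronous stochastic ADMM with incremental first-order oracle (IFO) complexity $O(n+n^{2/3}\epsilon^{-1})$. The underlying question is how fast (1) can be solved on a given asynchronous system. Existing answers have three **limitations**:

- Many analyses treat a worker's mini-batch as a sample of the whole data set. This is unjustified when the shards differ.
- Rates are often stated through a maximum or average delay. Section 6 shows that even the full list of each worker's delays does not determine the optimal rate.
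- The known optimal time bounds for heterogeneous data assume that only the average loss is smooth. They charge the slowest worker's delay at every step.

We determine the optimal rate separately for each schedule.

**Table 1:** Guarantees for nonconvex problems. $L$ is the smoothness constant and $\Delta$ is the initial gap.

| Algorithm | Reference | Data | Guarantee | Matching lower bound |
|---|---|---|---|---|
| AsyDS-ADMM+ | [AsyDS] | batches treated as unbiased | $O(n+n^{2/3}\epsilon^{-1})$ IFO for fixed $\tau$ | no |
| SPIDER | [Fang et al., 2018] | one machine | $O(n+\sqrt n\,\epsilon^{-1})$ IFO | serial case |
| Freya PAGE | [Tyurin et al., 2024] | all data on every worker | time bound | fixed speeds, large $n$ |
| Malenia SGD | [Tyurin and Richtárik, 2023] | heterogeneous, only $f$ smooth | time $O(\tau_{\max}\epsilon^{-1})$ plus a noise term | fixed speeds |
| AsyClock | This paper | disjoint shards | residual $O(L\Delta/\ell(t))$ | every schedule |

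### 1.1 Challenges and Contributions

There are two **challenges**:

- A shortage of information can come from many workers being briefly silent, or from one worker being slow for a long time. The right measure must account for both, and must be computable online.
- At any moment the master holds information whose ages span about $\log n$ scales. Adding up the errors of these scales would lose a logarithmic factor.

Our **contributions** are as follows.

1) We define the length $\ell(t)$ of a schedule and prove the lower bound $\Omega(L\Delta/\ell(t))$ whenever no worker holds most of the data.
2) We propose AsyClock, which matches this bound up to an absolute constant. It needs no bound on delays, gradients or heterogeneity, and no rank condition on $A$.
3) We give the corresponding result for individually smooth losses, within $O(\log^2n)$.
4) We compute the optimal time for workers with fixed speeds and delays, including the cyclic-delay architecture of [AsyDS].

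## 2 Related Works

Bounded delays were analyzed for nonconvex SGD by [Lian et al., 2015], for SVRG by [Huo and Huang, 2017], and for ADMM by [Chang et al., 2016]. [Mishchenko et al., 2022] and [Wu et al., 2022] adapt step sizes to the observed delays. [Jiang et al., 2026] analyze variance reduction with delayed corrections.

The closest lower bounds are those of [Tyurin and Richtárik, 2023] for fixed speeds and [Tyurin, 2025] for time-varying speeds. Both concern stochastic gradients with bounded variance; see also [Maranjyan, 2026]. For variance reduction, [Tyurin et al., 2024] and [Tovmasyan et al., 2026] let every worker sample the same data. [Woodworth et al., 2018] introduced lower bounds indexed by a computation graph in the convex case. The serial complexity of nonconvex finite sums is $\Theta(n+\sqrt nL\Delta/\epsilon)$ [Fang et al., 2018; Li et al., 2021], also under individual smoothness [Peng et al., 2026]. To our knowledge, no earlier result gives matching bounds on every schedule for sharded nonconvex finite sums.

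We borrow several techniques. Estimating differences at nested scales goes back to multilevel Monte Carlo [Giles, 2008] and nested variance reduction [Zhou et al., 2018]. Our filter identity is a discrete one-sided Calderón formula, in the spirit of [Rychkov, 1999]. The lower bound uses chain functions and random rotations [Woodworth and Srebro, 2016; Carmon et al., 2020]. It blocks local steps by alternating between groups of machines, as in [Arjevani and Shamir, 2015].

### 2.1 Notations

Write $h(y)=\sum_jh_j(y_j)$ and $By=\sum_jB_jy_j$. Worker $w$ holds the shard $D_w$, of size $n_w\ge1$ and weight $p_w=n_w/n$. The letter $C$ denotes absolute constants that may change between lines. Norms of sequences are $\ell_2$ norms. We set $x_u=x_0$ for $u<0$.

## 3 Preliminaries

We use the stationarity measure of [AsyDS].

**Definition 1.** *A random triple $(x,y,\lambda)$ is $\epsilon$-stationary if $\mathbb E\,\mathcal R\le\epsilon$, where*
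$$\mathcal R=\|\nabla f(x)-A^T\lambda\|^2+\operatorname{dist}(B^T\lambda,\partial h(y))^2+\|Ax+By-c\|^2 .$$

**Assumption 1** (mean-square smoothness). *For all $x,x'$, $\ \frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\le L^2\|x-x'\|^2$.*

**Assumption 1′** (individual smoothness). *Every $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 2.** *The start $(x_0,y_0)$ is feasible, and its objective value is within $\Delta$ of the infimum of (1). For all $\bar x,v$ and $\eta>0$, the convex problem*
$$\min_{x,y}\ \langle v,x\rangle+\tfrac1{2\eta}\|x-\bar x\|^2+h(y)\quad\text{s.t.}\quad Ax+By=c\tag{2}$$
*has a KKT triple.*

Assumption 1 is standard for optimal variance reduction. It follows from Assumption 1′, which [AsyDS] uses. KKT triples exist, for example, when the $h_j$ are finite and the constraints are $y_j=A_jx$. Problem (2) involves no data. The master solves it exactly, and we do not charge for the master's computation.

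**Definition 2.** *A* schedule *is a family of jobs $(w,r,e,b)$ with $0\le r<e$, finitely many of which start in any bounded interval. In such a job, worker $w$ reads the master's information at time $r$, including deliveries made at that time. It evaluates losses and gradients of at most $b$ samples of $D_w$, and delivers the results at time $e$.*

A *method* may choose these samples adaptively, evaluate them at many adaptively chosen points, and remember earlier jobs. Its number of oracle calls up to any given time must be bounded independently of the dimension. Its output at time $t$ uses the deliveries made before $t$. All parties start with $\nabla f(x_0)$, so time is measured after one initial pass.

**Assumption 3.** *Each worker delivers its jobs in the order in which it read them; they may overlap. The schedule does not depend on the method's random choices.*

Let $N_w=N_w(u,v)$ be the total batch size of the jobs of $w$ with $u\le r$ and $e<v$.

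**Definition 3.** *The* costs *of the time interval from $u$ to $v$ are*
$$\kappa(u,v)=\min\Big\{\Big(\sum_{N_w=0}p_w\Big)^{-1/2},\ \min_{1\le N_w\le n_w/2}\sqrt{N_w/p_w}\Big\},$$
$$\kappa_1(u,v)=\min\Big\{\Big(\sum_{N_w=0}p_w\Big)^{-1},\ \Big(\sum_{N_w\le n_w/2}\frac{p_w^2}{\max\{1,N_w\}}\Big)^{-1/2}\Big\}.$$
*A term with an empty index set equals $\infty$. The* length *of the schedule is*
$$\ell(t)=\min_{0=t_0<\dots<t_K=t}\ \sum_{l=1}^K\kappa(t_{l-1},t_l),\qquad \ell(0)=0 .$$
*The length $\ell_1(t)$ is defined in the same way from $\kappa_1$. Right limits are denoted by $\ell^+$ and $\ell_1^+$.*

Both costs are at least $1$. Informally, the cost is the drop in objective value that an adversary must pay to hide one descent direction throughout the interval.

## 4 Asynchronous Methods Driven by the Schedule Length

### 4.1 AsyClock for Mean-Square Smooth Losses

**Clock and windows.** The master keeps the clock $\sigma=\ell^+/384$ and takes step $s=0,1,\dots$ as soon as $\sigma\ge s$. Let $J=\lceil\log_4n\rceil$. A *window* of level $j\in\{0,\dots,J\}$ is a clock interval $W=[a2^j,(a+1)2^j)$ with integer $a\ge0$. During $W$, the workers examine the iterates indexed by its *cell*
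$$I_W=\{(a-1)2^j+1,\dots,a2^j\}.$$
The window is *closed* once $\sigma\ge(a+1)2^j$.

**Filters.** Let $S$ be the shift $(Sg)(u)=g(u-1)$, and put
$$z_j=S^{2^j},\qquad E_j=2^{-j}\sum_{l=0}^{2^j-1}S^l,\qquad H_j=E_j(1-z_j).$$
The polynomials
$$q(z)=\tfrac{z^2}{6}(47-67z+26z^2),\qquad R(z)=\tfrac{z^2}{12}(94+148z+167z^2+104z^3+26z^4)$$
satisfy $q(1)=1$ and, by direct expansion, $q(z)-\frac{1+z}2q(z^2)=(1-z)^3R(z)$.

Set $\Phi_j=E_jq(z_j)$ and $\Psi_j=H_jR(z_j)$. Since $E_{j+1}=E_j(1+z_j)/2$, we have $\Phi_j-\Phi_{j+1}=\Psi_j(1-z_j)^2$. Summing gives
$$q(S)=\Phi_J+\sum_{j<J}\Psi_j(1-z_j)^2.\tag{3}$$
We write $\Psi_j(l)$ for the coefficient of $S^l$ in $\Psi_j$, and likewise for $\Phi_j$. These coefficient sequences vanish for $l<2^{j+1}$, and their squared norms are at most $C2^{-j}$.

**Slots.** A job of batch size $b$ provides $b$ *slots*. Each worker numbers its slots consecutively across jobs. Let $g_i(u)=\nabla f_i(x_u)-\nabla f_i(x_0)$.

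For a window $W$ of level $j<J$, worker $w$ has a *quota* of $m_{w,j}=\lceil p_w4^j\rceil$ slots. Each slot draws $i\in D_w$ and $u\in I_W$ uniformly and independently, and computes
$$\zeta_i^j(u)=\nabla f_i(x_u)-2\nabla f_i(x_{u-2^j})+\nabla f_i(x_{u-2^{j+1}}).$$
Its *contribution* is the sequence
$$s\mapsto \frac{p_w}{m_{w,j}}\,2^j\,\Psi_j(s-u)\,\zeta_i^j(u).\tag{4}$$

At level $J$ the quota is $n_w$, with one slot for each $i\in D_w$. The slot draws $u\in I_W$ uniformly. With $\bar u=\max I_W$, its contribution is
$$s\mapsto\frac1n\Big[\sum_{u'\in I_W}\Phi_J(s-u')g_i(\bar u)+2^J\Phi_J(s-u)\big(g_i(u)-g_i(\bar u)\big)\Big].\tag{5}$$

Every slot needs at most three gradients. Worker $w$ *serves* $W$ if its whole quota is delivered while $\sigma\in W$. Level $j$ is *heavy* for $w$ if $p_w4^j\ge1$, and *light* otherwise. Level $J$ is always heavy, and light levels have quota one.

**Algorithm 1** AsyClock

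1. **Input:** $x_0$, $\nabla f(x_0)$ and $\eta>0$.
2. Each **worker** assigns a slot read at clock value $\sigma$ as follows.
   - An odd slot goes to the lowest heavy window that contains $\sigma$ and whose quota is not fully assigned.
   - An even slot goes to the light window that has $\sigma$ in its right half and the clock value of the previous even slot in its left half.
   - If there is no such window, the slot is idle.
3. The **master** takes step $s$ as soon as $\sigma\ge s$, before answering reads made at that time.
   - Let $v_s$ be $\nabla f(x_0)$ plus the values at $s$ of all contributions from pairs $(w,W)$ such that $w$ serves $W$.
   - Let $(x_{s+1},y_{s+1},\lambda_{s+1})$ be a KKT triple of (2) with $\bar x=x_s$ and $v=v_s$.
4. **Output** at any time: a uniformly random triple among those computed.

Contributions for $W$ vanish for $s\le(a+1)2^j$. Thus $v_s$ uses only closed windows, and the algorithm runs online.

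### 4.2 AsyClock-I for Individually Smooth Losses

Under Assumption 1′ we change the clock and use plain telescoping.

**Algorithm 2** AsyClock-I

1. Set $J=\lceil\log_2n\rceil+1$ and $\sigma=\ell_1^+/(8(J+1))$.
2. Each **worker** deals its slots cyclically to the levels $0,\dots,J$, and draws an independent random permutation of $D_w$ for each window.
   - A level-$j$ slot read in $[a2^j,(a+1)2^j)$ takes the next index $i$ of that permutation, if one remains.
   - It returns $\nabla f_i(x_{a2^j})-\nabla f_i(x_{(a-1)2^j})$ if $j<J$, and $\nabla f_i(x_{a2^J})$ if $j=J$.
3. For each window, the **master** averages the results that each worker delivered within it, using zero if there are none. The window's estimate is the $p_w$-weighted sum of these averages.
4. At step $s$, put $u_j=2^j(\lfloor s/2^j\rfloor-1)$. Let $v_s$ be the estimate of $\nabla f(x_{u_J})$ plus, for each $j<J$, the estimates of the one or two level-$j$ increments from $u_{j+1}$ to $u_j$. Quantities involving only indices $u\le0$ are known exactly.
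5. Steps and output are as in Algorithm 1.

## 5 Convergence Analysis

Assumptions 2 and 3 are in force throughout. All proofs are in Appendix A. Fix a time $t>0$, let $T$ be the number of steps taken before $t$, and put
$$\mathcal E=\sum_{s<T}\|x_{s+1}-x_s\|^2 .$$

### 5.1 Convergence Analysis of AsyClock

**Lemma 1.** *Let $W$ be a closed window of level $j$ in Algorithm 1. Every worker for which $j$ is heavy serves $W$. The workers that do not serve $W$ have total weight at most $4^{-j}$.*

**Lemma 2.** *Under Assumption 1 there is an absolute constant $C_0$ such that Algorithm 1 satisfies*
$$\mathbb E\sum_{s<T}\|v_s-\nabla f(x_s)\|^2\le C_0^2L^2\,\mathbb E\,\mathcal E.\tag{6}$$

**Theorem 1.** *Under Assumption 1, take $\eta=1/((2C_0+1)L)$. On every schedule and at every time $t>0$, the output of Algorithm 1 satisfies*
$$\mathbb E\,\mathcal R\le \frac{CL\Delta}{\ell(t)} .$$

**Remark 1.** The constant $C_0$ does not grow with the number of levels. The reason is that the factor $(1-z)^3$ is split in two. The workers measure second differences, whose rescaled energies are summable over the levels. The master applies the remaining factor, which makes the errors of different levels almost orthogonal.

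### 5.2 Convergence Analysis of AsyClock-I

**Theorem 2.** *Under Assumption 1′, take $\eta=1/((10J+3)L)$. On every schedule and at every time $t>0$, the output of Algorithm 2 satisfies*
$$\mathbb E\,\mathcal R\le \frac{CL\Delta\log^2(2n)}{\ell_1(t)} .$$

### 5.3 Lower Bounds

**Theorem 3.** *Suppose $\max_wp_w\le1/2$. Fix a schedule and $t,L,\Delta>0$. For every randomized method, even one that knows the schedule, there is an instance of (1) satisfying Assumptions 1 and 2 on which the output at time $t$ has*
$$\mathbb E\,\mathcal R\ge \frac{L\Delta}{C\,\ell(t)} .$$
*The same holds with Assumption 1′ and $\ell_1(t)$. The instances have $h=0$ and the constraint $x=y$.*

**Remark 2.** Theorems 1 and 3 show that the minimax residual is $\Theta(L\Delta/\ell(t))$ on each schedule. Hence advance knowledge of the schedule is worth at most a constant factor. The same is true of extra local computation on the samples of a job, such as solving a local ADMM subproblem. The worst case is taken over the dimension and the contents of the shards.

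## 6 Examples

**Fixed speeds and delays.** Suppose worker $w$ reads a job of $b_w\le n_w$ samples every $\theta_w$ time units, starting in $[0,\theta_w)$. Each job is delivered after a delay $\tau_w\ge\theta_w$. Let $\Pi_w=n_w\theta_w/b_w$ be its time per pass, and set
$$\Gamma=\max\Big\{\frac{\max_w\Pi_w}{\sqrt n},\ \ \max_w\ \tau_w\Big(\sum_{w':\,\tau_{w'}\ge\tau_w}p_{w'}\Big)^{1/2}\Big\}.$$

**Corollary 1.** *This schedule satisfies $t/(4\Gamma)\le\ell(t)\le2t/\Gamma+\sqrt n$. Suppose that $\max_wp_w\le1/2$ and $L\Delta/\epsilon\ge C\sqrt n$. Then, under Assumption 1, the optimal time to reach an $\epsilon$-stationary point is $\Theta(\Gamma L\Delta/\epsilon)$, including the initial pass.*

For equal shards with sorted delays $\tau_{(1)}\ge\dots\ge\tau_{(M)}$, the delay term is $\max_m\tau_{(m)}\sqrt{m/M}$. A single worker with delay $\tau$ therefore costs only $\tau/\sqrt M$. The delay term can also be far below the root-mean-square delay: for $\tau_{(m)}=\sqrt{M/m}$, it is smaller by a factor of at least $\sqrt{\ln M}$.

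**The cyclic-delay architecture.** Let $M\ge2$ equal workers take turns, with batch size $b$ and a delay of $\tau\ge M$ arrivals. Then $\Gamma=\max\{\sqrt n/b,\tau\}$. In the range of Corollary 1, the optimal number of sample accesses is
$$\Theta\big((\sqrt n+b\tau)L\Delta/\epsilon\big).$$
So the serial optimum, and with it linear speedup, is attainable exactly when $b\tau=O(\sqrt n)$.

**Delay statistics do not determine the rate.** Let $M\ge2$ equal workers run full-shard jobs back to back. Fix an integer $\tau$. In each period of length $M\tau$, every worker has one job of duration $\tau$, and its other jobs have duration $1$. Let $t$ be a multiple of the period.

- Suppose all workers follow the same timetable. An interval $[u,v)$ of finite cost contains at most one job boundary, so $\ell(t)\ge t/2$.
- Suppose the long jobs tile the time axis. Cutting at their endpoints gives $\ell(t)\le\sqrt M\,t/\tau$.

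Each worker has the same list of job durations in both cases. The ratio of the optimal rates is nevertheless unbounded as $\tau$ grows.

## 7 Conclusions

For mean-square smooth finite sums on disjoint shards, a shortest-path length determines the optimal asynchronous rate up to an absolute constant, and one online method attains it. We have not optimized the constants or tested the method in practice. Under individual smoothness, a gap of $O(\log^2n)$ remains. Overlapping shards, and schedules that react to the sampled indices, are outside our model.

## A Supplementary Materials

The first two lemmas serve both algorithms.

**Lemma 3.** *The value $\ell^+(t)$ depends only on the jobs delivered by time $t$. For $\alpha\ge0$, let $t_\alpha$ be the first time at which $\ell^+\ge\alpha$. If $\beta>\alpha+1$ and $t_\beta$ exists, then*
$$\kappa(t_\alpha,t_\beta)\ge\beta-\alpha-1 .$$
*Every job counted in $N_w(t_\alpha,t_\beta)$ is read and delivered while $\ell^+\in[\alpha,\beta)$. The same statements hold for $\kappa_1$ and $\ell_1$.*

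*Proof.* Shrinking an interval cannot increase its cost, so $\ell$ is nondecreasing. Let $e<e'$ be consecutive elements of the set consisting of $0$ and the delivery times. Moving a right endpoint within $(e,e']$ changes no count, so $\ell$ is constant there. The same holds after the last delivery. This proves the first claim and left continuity.

Appending an interval gives $\ell(v)\le\ell(u)+\kappa(u,v)$. A short enough interval contains no job and has cost $1$, so $\ell^+\le\ell+1$. Hence $\alpha-1\le\ell(t_\alpha)\le\alpha$, and
$$\kappa(t_\alpha,t_\beta)\ge\ell(t_\beta)-\ell(t_\alpha)\ge\beta-\alpha-1.$$
The claim about jobs follows from $t_\alpha\le r<e<t_\beta$. □

In particular, the clock $\ell^+/\Lambda$ yields $T=\lfloor\ell(t)/\Lambda\rfloor+1$ steps before time $t$.

**Lemma 4.** *If (6) holds with some $C_0$ and $\eta=1/((2C_0+1)L)$, then $\mathbb E\,\mathcal R\le8\Delta/(\eta T)$.*

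*Proof.* Write $\delta_s=x_{s+1}-x_s$ and $e_s=v_s-\nabla f(x_s)$. The KKT conditions of (2) are feasibility,
$$A^T\lambda_{s+1}=v_s+\delta_s/\eta,\qquad B^T\lambda_{s+1}\in\partial h(y_{s+1}).$$
Therefore
$$h(y_{s+1})-h(y_s)\le\langle\lambda_{s+1},B(y_{s+1}-y_s)\rangle=-\langle v_s+\delta_s/\eta,\delta_s\rangle .$$
Since $f$ is $L$-smooth, step $s$ changes the objective by at most $\|e_s\|\|\delta_s\|-(1/\eta-L/2)\|\delta_s\|^2$. Summing, and using Cauchy–Schwarz and (6), gives
$$(1/\eta-L/2-C_0L)\,\mathbb E\,\mathcal E\le\Delta .$$
Thus $\mathbb E\,\mathcal E\le2\eta\Delta$.

At the triple $s+1$, only the first term of $\mathcal R$ is nonzero, and $\sqrt{\mathcal R}\le(L+1/\eta)\|\delta_s\|+\|e_s\|$. By Minkowski's inequality, the expected residuals sum to at most
$$(L+1/\eta+C_0L)^2\,\mathbb E\,\mathcal E\le(2/\eta)^2\cdot2\eta\Delta=8\Delta/\eta. \qquad\square$$

### A.1 Theoretical Analysis of AsyClock

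*Proof of Lemma 1.* Split $W$ into 128 equal parts. Each spans $3\cdot2^j$ units of $\ell^+$. By Lemma 3, the corresponding time interval has cost at least $2^{j+1}$. So in each part:

(a) the workers with $N_w=0$ have total weight at most $4^{-j-1}$;

(b) every other worker has $N_w>n_w/2$ or $N_w\ge p_w4^{j+1}$.

*Heavy levels.* Let $X=p_w4^j\ge1$. By (a), $N_w\ge1$ in each part. Since $4^j<4n$, we have $n_w/2>X/8$, so (b) gives $N_w>X/8$ in each part. Thus more than $16X$ slots of $w$ are read and delivered within $W$. By Assumption 3, they form an initial segment of the slots read in $W$. More than $4X$ of them are odd.

The quotas of all heavy windows contained in $W$, including $W$, sum to at most
$$\sum_{l\le j}2^{j-l}\cdot2p_w4^l\le4X .$$
Until the quota of $W$ is fully assigned, every odd slot read in $W$ goes to one of these windows. The quota is therefore assigned within the initial segment, and $w$ serves $W$.

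*Light levels.* Fix two parts in each half of $W$. By (a), all workers outside a set of weight $4^{-j}$ have $N_w\ge1$ in all four. For such a worker, the first two slots read in each half are delivered within $W$, and one of the two is even. The first even slot of the right half thus has its even predecessor in the left half. It is assigned to $W$ and delivered in time. □

*Proof of Lemma 2.* Set $x_u=x_T$ for $u>T$. Let $d_i=(1-S)g_i$ and $\bar g=\frac1n\sum_ig_i$. Each $d_i$ is finitely supported, and Assumption 1 gives $\frac1n\sum_i\|d_i\|^2\le L^2\mathcal E$.

View the filters as functions of $S$ on the unit circle. Since $|1-z|^2+|1+z|^2=4$ there,
$$|H_j|^2=4|E_j|^2-4|E_{j+1}|^2,\qquad\text{so}\qquad\sum_j|H_j|^2\le4.\tag{7}$$
Also $1-z_j=2^jE_j(1-S)$, so $\zeta_i^j=(1-z_j)^2g_i=2^jH_jd_i$. Plancherel's identity and (7) yield
$$\sum_{j<J}4^{-j}\,\frac1n\sum_i\|\zeta_i^j\|^2\le4L^2\mathcal E.\tag{8}$$

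For $u$ in the cell of a closed window $W$ of level $j<J$, let $\beta_j(u)=\frac1n\sum_i\zeta_i^j(u)$, where the sum runs over the shards of workers that do not serve $W$. Put $\beta_j(u)=0$ for all other $u$.

Order the slots by read time. The schedule alone determines their assignments and which of them contribute. The iterates that a slot may use are fixed before it draws. Let $\xi$ be the sum, over contributing slots of closed windows, of each contribution minus its conditional mean given the earlier draws.

For a pair $(w,W)$ of level $j<J$ in which $w$ serves $W$, the conditional means of (4) sum to
$$\sum_{u\in I_W}\Psi_j(s-u)\,\frac1n\sum_{i\in D_w}\zeta_i^j(u).$$
The conditional mean of (5) is $\frac1n\sum_{u\in I_W}\Phi_J(s-u)g_i(u)$, and by Lemma 1 all workers serve at level $J$. If $s<T$ and $1\le u\le s-2^{j+1}$, then $u$ lies in the cell of a closed window of level $j$. Hence (3) gives, for $s<T$,
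$$v_s-\nabla f(x_s)=\big((q(S)-1)\bar g\big)(s)-\sum_{j<J}(\Psi_j\beta_j)(s)+\xi(s).\tag{9}$$

*First term.* The polynomial $q(S)-1$ is divisible by $1-S$. This term therefore has squared norm at most $CL^2\mathcal E$.

*Second term.* Lemma 1 and Cauchy–Schwarz give $\|\beta_j\|^2\le4^{-j}\frac1n\sum_i\|\zeta_i^j\|^2$. On the unit circle $|R|\le45$, so (7) gives $\sum_j|\Psi_j|^2\le C$. By Plancherel's identity, Cauchy–Schwarz and (8),
$$\Big\|\sum_{j<J}\Psi_j\beta_j\Big\|^2\le C\sum_{j<J}\|\beta_j\|^2\le CL^2\mathcal E .$$

*Third term.* The summands of $\xi$ are martingale differences in $\ell_2$, so their second moments add. Let $j<J$. The coefficients of $\Psi_j$ have squared norm at most $C2^{-j}$. The conditional second moments of the $m_{w,j}$ slots of a pair $(w,W)$ thus sum to at most
$$C\,\frac{p_w}{m_{w,j}}\sum_{u\in I_W}\frac1n\sum_{i\in D_w}\|\zeta_i^j(u)\|^2 .$$
Since $p_w/m_{w,j}\le4^{-j}$, (8) bounds the total over these levels by $CL^2\mathcal E$.

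At level $J$, only the last term of (5) is conditionally random. We have $\|g_i(u)-g_i(\bar u)\|^2\le2^J\sum_{u'\in I_W}\|d_i(u')\|^2$. The total at this level is at most
$$\frac{C4^J}{n^2}\sum_i\|d_i\|^2\le CL^2\mathcal E .$$
Taking expectations and combining the three bounds in (9) proves (6). □

*Proof of Theorem 1.* Combine Lemmas 2 and 4 with $T\ge\ell(t)/384$. □

### A.2 Theoretical Analysis of AsyClock-I

*Proof of Theorem 2.* Split a closed window $W$ of level $j$ into $4(J+1)$ equal parts. Each spans $2^{j+1}$ units of $\ell_1^+$, so Lemma 3 gives $\kappa_1\ge2^j$ on each part.

Let $m_w\le n_w$ be the number of results for $W$ that $w$ delivers within $W$. Suppose $m_w<n_w$. The slots that $w$ reads and delivers within $W$ are consecutive, so there are fewer than $(m_w+1)(J+1)$ of them. Hence at least half of the parts have $N_w<(m_w+1)/2$, that is, $N_w\le m_w/2$. Averaging the bounds given by $\kappa_1\ge2^j$ over the parts yields
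$$\sum_{m_w=0}p_w\le2\cdot2^{-j},\qquad\sum_{1\le m_w<n_w}\frac{p_w^2}{m_w}\le2\cdot4^{-j}.\tag{10}$$
A finite $\kappa_1$ is at most $n<2^J$. So at level $J$ all $m_w=n_w$, and the estimate is exact.

For $j<J$, the permutations of $W$ are independent of each other and of the two endpoints of the increment. Workers with $m_w=0$ cause bias, and those with $1\le m_w<n_w$ cause variance. By (10) and Assumption 1′, the mean squared error is at most
$$6\cdot4^{-j}L^2\,\mathbb E\|x_{a2^j}-x_{(a-1)2^j}\|^2\le6\cdot2^{-j}L^2\,\mathbb E\sum_{u\in I_W}\|x_u-x_{u-1}\|^2 .$$

Since $u_j+2^j\le s$, step $s$ uses only closed windows. Each level-$j$ estimate is used at most $2^{j+1}$ times, and each step uses at most two of them. The error sequence of level $j$ therefore has expected squared norm at most $24L^2\,\mathbb E\,\mathcal E$.

The exact increments telescope to $\nabla f(x_{u_0})=\nabla f(x_{s-1})$. Minkowski's inequality now gives (6) with $C_0=1+5J$. Apply Lemma 4 with $T\ge\ell_1(t)/(8(J+1))$. □

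### A.3 Proof of the Lower Bounds

We first build a chain with stages $l=1,\dots,K'$. Stage $l$ has:

- disjoint nonempty *classes* $A_{l,c}\subseteq[n]$, of weights $\pi_{l,c}=|A_{l,c}|/n$;
- numbers $\omega_{l,c}>0$ with $\sum_c\omega_{l,c}^2=1$, and a scale $\rho_l\ge1$;
- a coordinate $a_l$, and one coordinate $u_{l,c}$ for each class.

Write $z_{l,c}=u_{l,c}/\rho_l$. Fix the following scalar functions. Their derivatives are bounded and Lipschitz, with absolute constants.

- $\gamma$ is nondecreasing, equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$, and has $\gamma'\le5$.
- $P$ is odd and nondecreasing, with $P(z)=z$ on $[-1,1]$ and $|P(z)|\le\min\{|z|,2\}$.
- $Q_\omega$ is even, with $Q_\omega(0)=0$ and $Q_\omega'(z)=\min\{1,(z-\omega/100)_+\}$ for $z\ge0$.
- $U_l$ has $U_l(0)=0$ and $-1\le U_l'\le0$. Its derivative is $-1$ on $(-\infty,-1]\cup[1,\rho_l]$ and $0$ on $[-\frac14,\frac14]\cup[\rho_l+1,\infty)$.

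Set $\nu_l=\sum_c\omega_{l,c}^2\gamma(z_{l,c}/\omega_{l,c})$, $G_l=\gamma(\nu_l-\frac14)$ and $G_0=1$. Define
$$\psi=\sum_l\Big[U_l(a_l)-G_{l-1}\big(2+P(a_l)\big)+\rho_l\sum_cQ_{\omega_{l,c}}(z_{l,c})\Big],$$
$$\psi_{l,c}=-\rho_l\,\omega_{l,c}\,\gamma(a_l/\rho_l)P(z_{l,c}),\qquad\varphi_i=\psi+\sum_{(l,c):\,i\in A_{l,c}}\frac{\psi_{l,c}}{\pi_{l,c}} .$$
The average of the $\varphi_i$ is $\varphi=\psi+\sum_{l,c}\psi_{l,c}$. Let $\mu=1/(100\max_l\rho_l)$.

A set $Z$ of coordinates *passes* stage $l$ if $\sum_{c:\,u_{l,c}\in Z}\omega_{l,c}^2>\frac12$. Our sets always contain $a_1$ and grow by two rules.

(R1) If $Z$ passes stage $l<K'$, add $a_{l+1}$.

(R2) On a query to sample $i$, add $u_{l,c}$ whenever $a_l\in Z$ and $i\in A_{l,c}$.

**Lemma 5.** *The chain has the following properties.*

(a) *If $\sum_c\omega_{l,c}^2/\pi_{l,c}\le\rho_l^2$ for all $l$, the $\varphi_i$ satisfy Assumption 1 with an absolute constant. If $\omega_{l,c}\le\rho_l\pi_{l,c}$ for all $l,c$, they satisfy Assumption 1′ with an absolute constant.*

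(b) *Each $\varphi_i$ is Lipschitz, $\varphi(0)\le0$, and $\varphi\ge-7\sum_l\rho_l$.*

(c) *If $\nu_{K'}<\frac34$, the gradient of $F=\varphi+\frac\mu2\|\cdot\|^2$ has norm greater than $1/100$.*

(d) *Let $Z$ be stable under (R1) and under (R2) for sample $i$. On the open set where all coordinates outside $Z$ have magnitude below $\delta=\min_{l,c}\omega_{l,c}/100$, the function $\varphi_i$ does not depend on those coordinates.*

*Proof.* (a) The gradient of $\nu_l$ is bounded and Lipschitz with absolute constants. Each summand of $\psi$ involves only two adjacent stages, so $\nabla\psi$ is $C$-Lipschitz. The function $\psi_{l,c}/\pi_{l,c}$ involves only stage $l$, and its gradient is $C\omega_{l,c}/(\rho_l\pi_{l,c})$-Lipschitz. A sample lies in at most one class per stage. Maximizing these constants over $i$ gives the second claim, and averaging their squares gives the first.

(b) The first two claims follow from the definitions. For the third, note that $U_l\ge-2\rho_l$ and $2+P\le4\rho_l$. Also $Q_\omega(z)\ge\omega(|z|-\omega/100)-\omega^2/2$, which gives $Q_\omega(z)-\omega|z|\ge-\omega^2$. Sum these bounds.

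(c) Suppose $\|\nabla F\|\le1/100$. Take the first stage with $\nu_l<\frac34$, so that $G_{l-1}=1$, and drop the index $l$. The term containing $G_l$ is nonincreasing in $u_c$. Hence
$$\partial_{u_c}F\le Q'_{\omega_c}(z_c)-\omega_c\gamma(a/\rho)P'(z_c)+\mu\rho z_c.\tag{11}$$

Suppose first that $a>\rho$. Then (11) gives $\partial_{u_c}F\le-\omega_c/4$ whenever $z_c\le\omega_c/2$. For $z_c\ge-1$ this comes from $P'=1$, and for $z_c<-1$ from $Q'_{\omega_c}\le-0.99$. Since $\nu<\frac34$, these classes have $\sum\omega_c^2>\frac14$. Thus $\|\nabla F\|>1/8$, a contradiction.

Now suppose $a\le\rho$. If $z_c<0$, then (11) gives $|Q'_{\omega_c}(z_c)|\le|\partial_{u_c}F|$, so $|P(z_c)|\le\omega_c/100+2|\partial_{u_c}F|$. By Cauchy–Schwarz, $\sum_{z_c<0}\omega_c|P(z_c)|\le0.03$. Therefore
$$\partial_aF=U'(a)-P'(a)-\gamma'(a/\rho)\sum_c\omega_cP(z_c)+\mu a\le-1+0.15+0.01,$$
which is again a contradiction.

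(d) If $a_l\notin Z$, then $Z$ does not pass stage $l-1$. Hence $G_{l-1}=0$, and also $U_l(a_l)=\gamma(a_l/\rho_l)=0$. If $u_{l,c}\notin Z$, its terms in $\nu_l$ and $Q$ vanish. The term $\psi_{l,c}$ occurs in $\varphi_i$ only if $i\in A_{l,c}$. In that case (R2) forces $a_l\notin Z$, so this term vanishes too. □

*Proof of Theorem 3.*

**Step 1: choosing the stages.** Since $\max_wp_w\le\frac12$, the workers can be split into two groups of weight at least $\frac14$ each. Take an optimal partition $0=t_0<\dots<t_K=t$ in Definition 3. Each of its intervals gets a block of three stages.

The first two stages are *barriers*. Each has one class and scale $4$. The class is the data of the first group in the first barrier, and of the second group in the second barrier.

The third stage is the *main stage*. It depends on which term attains the cost of the interval.

- If the term of the silent workers attains it, take their data as the only class. Let $\rho$ equal the cost.
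- If $\kappa=\sqrt{N_w/p_w}$, take $2N_w$ classes in $D_w$, each of size $\lfloor n_w/(2N_w)\rfloor\ge n_w/(4N_w)$. Use equal $\omega_c$ and $\rho=2\kappa$.
- If $\kappa_1$ equals its second term, consider every $w$ with $N_w\le n_w/2$. In $D_w$, take $N_w'=\max\{1,2N_w\}$ classes of size $\lfloor n_w/N_w'\rfloor$. Set $\rho=(\sum_c\pi_c^2)^{-1/2}$ and $\omega_c=\rho\pi_c$. Then $\rho\le3\kappa_1$, because $\sum_c\pi_c^2\ge\sum_wp_w^2/(4N_w')\ge\kappa_1^{-2}/8$.

In each case the relevant condition of Lemma 5(a) holds. The scales sum to at most $11\ell(t)$, or $11\ell_1(t)$. Moreover, any choice of at most $N_w$ samples from each shard meets main classes with $\sum\omega_c^2\le\frac12$.

**Step 2: tracking information.** Give each party a set of coordinates, initially $\{a_1\}$. A message adds the sender's set to the receiver's, and (R1) is then applied. A query applies (R1) and (R2) until the set is stable. A set that does not pass a stage contains no coordinate of a later stage.

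We claim that before time $t_m$, the master's set does not pass main stage $m$. Assume this for $m-1$. A job read before $t_{m-1}$ has received no coordinate of block $m$ from the master. Its worker belongs to only one group, so it cannot pass both barriers. Such a job therefore adds no coordinate of main stage $m$. For $m=1$ there are no such jobs.

Consider a class coordinate of main stage $m$ that the master holds before $t_m$. It was produced by a job read at or after $t_{m-1}$. By Assumption 3, that job was itself delivered before $t_m$, so it is counted in $N_w(t_{m-1},t_m)$. By Step 1, these jobs cannot supply enough classes to pass. This proves the claim.

**Step 3: arbitrary randomized methods.** Let $D$ be the number of chain coordinates. Draw $O\in\mathbb R^{d\times D}$ uniformly among matrices with orthonormal columns. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
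$$f_i(x)=\chi(\|x\|/r_0)\,\varphi_i(O^Tx)+\tfrac\mu2\|x\|^2 .$$
Because the $\varphi_i$ are Lipschitz, a large enough $r_0$, independent of $d$, has two effects. The cutoff adds at most $1$ to the smoothness constants, and $\|\nabla f(x)\|\ge1$ whenever $\|x\|\ge r_0$. The gap at $x_0=0$ is at most $7\sum_l\rho_l$. The vector $\nabla f(0)$ involves only the column of $a_1$.

Consider a simulated run. In it, each query is answered after replacing by zero all columns of $O$ outside the worker's updated set. The jobs that causally precede a given query, or the output, reveal the columns in that party's set one after another. Conditionally on these columns and the method's random choices, each other column $o$ is uniform on the unit sphere of their orthogonal complement. So if the chosen point has $\|x\|\le2r_0$, then
$$\Pr\big(|\langle o,x\rangle|\ge\delta\big)\le\frac{4r_0^2}{\delta^2(d-D)} .$$
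Answers at points with $\|x\|>2r_0$ do not depend on $O$.

The number of queries is bounded independently of $d$. For large $d$, with probability at least $\frac12$, none of these events occurs. By Lemma 5(d), the true and simulated runs then coincide. By Step 2, the output has $\|x\|\ge r_0$ or $\nu_{K'}(O^Tx)\le\frac12$. For $\|x\|<r_0$ we have $O^T\nabla f(x)=\nabla F(O^Tx)$, so Lemma 5(c) applies. In both cases $\|\nabla f(x)\|>1/100$. Hence some fixed $O$ gives $\mathbb E\|\nabla f(x)\|^2\ge1/C$.

**Step 4: scaling.** Let $C_1$ be the absolute smoothness constant obtained above. Replace $f_i(x)$ by
$$\frac{L\vartheta^2}{C_1}f_i(x/\vartheta),\qquad\vartheta^2=\frac{C_1\Delta}{77L\,\ell(t)} .$$
The smoothness constant is now at most $L$, and the gap is at most $\Delta$. Applying Step 3 to the rescaled method gives $\mathbb E\|\nabla f(x)\|^2\ge L\Delta/(C\ell(t))$. With $h=0$ and the constraint $x=y$,
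$$\mathcal R\ge\|\nabla f(x)-\lambda\|^2+\|\lambda\|^2\ge\tfrac12\|\nabla f(x)\|^2 .$$
The argument for $\ell_1$ is identical. □

### A.4 Proof of Corollary 1

*Lower bound on $\ell$.* Consider an interval of duration $\xi$. The workers with $\tau_w\ge\xi/4$ have total weight at most $16\Gamma^2/\xi^2$. Every other worker has
$$N_w\ge b_w\,\frac{\xi-\tau_w-\theta_w}{\theta_w}\ge\frac{n_w\xi}{2\Pi_w}.$$
If such a worker also has $N_w\le n_w/2$, then $\xi\le\Pi_w$, and so
$$\frac{p_w}{N_w}\le\frac{2\Pi_w^2}{n\xi^2}\le\frac{2\Gamma^2}{\xi^2}.$$
Thus $\kappa\ge\xi/(4\Gamma)$ for every interval, which gives $\ell(t)\ge t/(4\Gamma)$.

*Upper bound on $\ell$.* Suppose the second term of $\Gamma$ is the maximum, attained at $w$. Intervals of duration at most $\tau_w$ then cost at most $\tau_w/\Gamma\le\sqrt n$.

Suppose instead that the first term is the maximum, attained at $w$. Since $\tau_w\ge\theta_w$, intervals of duration at most $\Pi_w/2$ have $N_w\le n_w/2$. They cost at most $\sqrt n$.

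In either case, cutting $[0,t]$ into such intervals gives $\ell(t)\le2t/\Gamma+\sqrt n$.

Theorems 1 and 3 now give the optimal time. The initial pass takes at most $\max_w(\Pi_w+\theta_w+\tau_w)\le3\sqrt n\,\Gamma$, which is absorbed when $L\Delta/\epsilon\ge C\sqrt n$. □
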